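\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Norm retrieval dual frames]{A sharp redundancy bound for norm retrieval dual frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A phase retrieval frame of $2n-1$ vectors in $\R^n$ has a dense set of phase retrieval duals, and a shorter frame has none. How many vectors can be saved if we ask for just one dual, and only require it to do norm retrieval? We answer this question for real and complex frames. Let $n\le m\le 2n-1$ and $k=2n-m$. We prove that the frames of $m$ vectors in dimension $n$ which have a norm retrieval dual form a set of real codimension exactly $\max\{0,k(k+1)/2-m\}$ in the real case and $\max\{0,k^2-m\}$ in the complex case. This gives an exact threshold, of size $2n-2\sqrt n+O(1)$ and $2n-\sqrt{2n}+O(1)$ respectively. Below it a generic frame has no norm retrieval dual, and from it onwards a nonempty open set of frames have scalable duals. The proof rests on a structure theorem for norm retrieval frames. We also show that Gaussian frames with at least $2n-c\sqrt n$ vectors have norm retrieval duals with high probability, for a small constant $c>0$, while $2n-1$ vectors are needed to guarantee such a dual for every frame.
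\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

The frame theoretic study of phase retrieval began with Balan, Casazza and Edidin \cite{BCE}. Norm retrieval, in which only the length of the signal is to be recovered, was introduced in \cite{BCCJW}. Arabyani-Neyshaburi, Arefijamaal and Kamyabi-Gol \cite{AAK} asked which duals of a given frame do phase retrieval, and how phase, weak phase and norm retrieval are connected. We determine how far the number of vectors in their theorem on dual frames can be lowered when phase retrieval is relaxed to norm retrieval. We fix notation and recall the relevant results before stating the problem.

Let $\F$ be $\R$ or $\C$ and put $\beta=\dim_\R\F$. We write $I_m=\{1,\dots,m\}$, and $\{\delta_i\}_{i\in I_n}$ is the standard basis of $\F^n$. The self-adjoint $r\times r$ matrices over $\F$ form a real vector space of dimension
\[
h(r)=r+\frac{\beta r(r-1)}2 ,
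\]
which is $r(r+1)/2$ for $\F=\R$ and $r^2$ for $\F=\C$. Note that
\begin{equation}\label{hadd}
h(r+s)=h(r)+h(s)+\beta rs .
\end{equation}

A family $\Phi=\{\phi_i\}_{i\in I_m}$ in $\F^n$ is identified with the $n\times m$ matrix having these columns, and $\Phi_\sigma$ is the submatrix of columns indexed by $\sigma\subseteq I_m$. The family is a \emph{frame} if it spans $\F^n$, and is \emph{full spark} if any $n$ of its vectors do. A frame is \emph{tight} if its frame operator $S_\Phi=\Phi\Phi^*$ is a multiple of $\Id$, and \emph{Parseval} if $S_\Phi=\Id$. We call it \emph{scalable} if it becomes tight when its vectors are multiplied by suitable positive numbers; this is strict scalability in \cite{KOPT}. A family $\Psi=\{\psi_i\}_{i\in I_m}$ is a \emph{dual} of $\Phi$ if $\Phi\Psi^*=\Id$, that is, $x=\sum_i\langle x,\psi_i\rangle\phi_i$ for all $x$. The duals of a frame form an affine space $D_\Phi$ of real dimension $\beta n(m-n)$.

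\begin{defn}
Consider the pairs $x,y\in\F^n$ with $|\langle x,\psi_i\rangle|=|\langle y,\psi_i\rangle|$ for all $i\in I_m$. The family $\Psi$ does \emph{phase retrieval} if in each such pair $x$ is a unimodular multiple of $y$. It does \emph{norm retrieval} if in each such pair $\|x\|=\|y\|$.
\end{defn}

Phase retrieval implies norm retrieval. So does the condition that $\Id$ lies in the real span of the matrices $\psi_i\psi_i^*$, and in particular so does scalability.

\begin{thm}[\cite{BCE}]\label{thmBCE}
Phase retrieval in $\R^n$ requires at least $2n-1$ vectors. A frame of exactly $2n-1$ vectors in $\R^n$ does phase retrieval if and only if it is full spark.
\end{thm}

\begin{thm}[\cite{AAK}]\label{thmAAK}
If $\Phi$ is a phase retrieval frame of $2n-1$ vectors in $\R^n$, then its phase retrieval duals are open and dense in $D_\Phi$.
\end{thm}

Passing to weak phase retrieval can save at most one vector, since this property requires $2n-2$ vectors in $\R^n$ \cite{BCGJT}. Norm retrieval is possible with only $n$ vectors, so it leaves much more room. A basis does norm retrieval only when it is orthogonal \cite{BCCJW}, and real norm retrieval frames are not dense when $m<2n-1$; see \cite{ACHR,TH}. For $m>n$ these facts do not decide whether the large space $D_\Phi$ contains a norm retrieval frame. Scalable duals have been studied in \cite{CDT,HAG}. The closest threshold result that we know concerns tight duals.

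\begin{thm}[{\cite[Theorem 4.1]{KKL}}]\label{thmKKL}
Let $\Phi$ be a frame of $m$ vectors in $\F^n$. If $m\ge 2n-1$, then $\Phi$ has a tight dual. If $m<2n-1$, then $\Phi$ has a tight dual if and only if the $2n-m$ smallest eigenvalues of $S_\Phi$ are equal.
\end{thm}

So $2n-1$ vectors always suffice for a norm retrieval dual. Comparing $\dim D_\Phi$ with the $h(n)-m$ conditions imposed by scalability suggests that about $3n/2$ vectors might suffice. This guess is wrong. Our main result, Theorem \ref{main}, says that for $n\le m\le 2n-1$ the frames with a norm retrieval dual have codimension exactly
\[
\max\{0,\;h(2n-m)-m\}.
\]
For example, a generic frame of $181$ vectors in $\R^{100}$ has an $8100$-dimensional space of duals, none of which does norm retrieval. With $182$ vectors, a nonempty open set of frames have scalable duals.

The main difficulty is that norm retrieval does not force $\Id$ into the span of the $\psi_i\psi_i^*$ \cite{BCCJW,CGJT}, and a dual of a generic frame may have many linear dependencies. The only consequence of norm retrieval that we use for the lower bound is the following well-known one; compare \cite{CGJT}.

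\begin{lem}\label{disjoint}
If $\Psi$ does norm retrieval and $\langle x,\psi_i\rangle\langle y,\psi_i\rangle=0$ for all $i$, then $\langle x,y\rangle=0$.
\end{lem}

\begin{proof}
The numbers $|\langle x+\theta y,\psi_i\rangle|$ do not depend on the unimodular scalar $\theta\in\F$. Hence neither does $\|x+\theta y\|^2$, and this forces $\langle x,y\rangle=0$.
\end{proof}

As in \cite{AAK}, a property holds for \emph{generic} $\Phi$ if it holds outside the zero set of a nonzero real polynomial on $\F^{n\times m}=\R^{\beta nm}$. We use the following standard facts on the real dimension of semialgebraic sets \cite{BCR}. Projections preserve semialgebraicity and do not increase dimension. A semialgebraic family of sets of dimension at most $d$, depending on $p$ real parameters, has a union of dimension at most $d+p$. A semialgebraic set of codimension zero has interior points, and one of positive codimension lies in the zero set of a nonzero polynomial. We also use a case of Chevalley's theorem: the image of a complex algebraic set under a polynomial is a finite or cofinite subset of $\C$.

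In Section 2 we show that every norm retrieval frame decomposes the identity over disjoint blocks of $2r-1$ vectors of rank $r$. In Section 3 we deduce the codimension formula and the threshold. We then construct norm retrieval duals for Gaussian frames and for generic real frames, and finish with examples.

\section{Norm Retrieval Frames}

The goal of this section is Theorem \ref{structure}. It requires two lemmas on complex bilinear forms. The first turns the vanishing in Lemma \ref{disjoint} into an inequality.

\begin{lem}\label{bound}
Let $X,Y$ be finite dimensional complex vector spaces. For $i\in I_m$ let $a_i$ and $b_i$ be linear forms on $X$ and $Y$, and put $w_i(u,v)=a_i(u)b_i(v)$. If a bilinear form $q$ on $X\times Y$ vanishes at all common zeros of the $w_i$, then there is a constant $C$ with
\[
|q(u,v)|\le C\max_{i\in I_m}|w_i(u,v)|\qquad(u\in X,\ v\in Y).
\]
\end{lem}

\begin{proof}
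We use induction on $m$. For $m=0$ the hypothesis says that $q=0$. An index with $b_i=0$ can be dropped, so we may choose $v_i\in Y$ with $b_i(v_i)=1$ for each $i$. The linear form $q(\cdot,v_i)$ vanishes on $\bigcap_j\ker a_j$. Also $w_i$ vanishes on $X\times\ker b_i$, so the induction hypothesis applies there. Hence there is $C_1$ such that, for all $i$, all $u\in X$ and all $v'\in\ker b_i$,
\[
|q(u,v_i)|\le C_1\max_j|a_j(u)|,\qquad |q(u,v')|\le C_1\max_j|w_j(u,v')| .
\]
Given $(u,v)$, choose $i$ maximizing $|a_i(u)|$ and put $v'=v-b_i(v)v_i\in\ker b_i$. Then
\begin{align*}
|q(u,v)|&\le|q(u,v')|+C_1|w_i(u,v)|,\\
|w_j(u,v')|&\le|w_j(u,v)|+|b_j(v_i)|\,|w_i(u,v)| .
\end{align*}
Combining these inequalities proves the lemma.
\end{proof}

For the second lemma, let $E$ be a finite set, let $a_i,b_i$ $(i\in E)$ be linear forms on $\C^n$, and consider the bilinear map
\[
\mu:\C^n\times\C^n\to\C^E,\qquad \mu(u,v)=\{a_i(u)b_i(v)\}_{i\in E}.
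\]
We call an open set $\Omega\subseteq\C^n\times\C^n$ a \emph{box} if no component of $\mu$ has a zero in $\Omega$, and there is a biholomorphic map of the form $(\mu,\tau):\Omega\to\Delta\times\Delta'$ onto a product of polydiscs. A holomorphic function on $\Omega$ is \emph{determined} if it equals $g\circ\mu$ for a holomorphic $g$ on $\Delta$. Equivalently, its differential vanishes on $\ker d\mu$ at every point of $\Omega$. Write $i\sim j$ if $a_i(u)/a_j(u)$ is determined. This is an equivalence relation on $E$.

The proof below differentiates at a point of maximal rank to find a subspace that is stable under coordinatewise multiplication. Draisma, Eggleston, Pendavingh, Rau and Yuen \cite[Section 2.2]{DEPRY} use this device to compute the dimension of the amoeba of a linear space, and the quantity $2r-1$ of Theorem \ref{structure} also appears in their formula. Here the device is applied to a Hessian.

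\begin{lem}\label{split}
Let $\Omega$ be a box and let $p$ be a bilinear form with $p=g\circ\mu$ on $\Omega$. For each equivalence class $\sigma$ put $g_\sigma(z)=\sum_{i\in\sigma}z_i\partial_ig(z)$. Then $g=\sum_\sigma g_\sigma$. Moreover, $g_\sigma$ depends only on $\{z_i\}_{i\in\sigma}$, and $g_\sigma(\lambda z)=\lambda g_\sigma(z)$ for $\lambda$ near $1$.
\end{lem}

\begin{proof}
Differentiating $\lambda p(u,v)=g(\lambda\mu(u,v))$ at $\lambda=1$ gives $g=\sum_\sigma g_\sigma$. For $z\in\Delta$ define the bilinear form
\[
Q_z(x,y)=p(x,y)-\sum_{i\in E}\partial_ig(z)\,a_i(x)b_i(y).
\]
Let $\Omega_0$ consist of the points $(u,v)\in\Omega$ at which $Q_{\mu(u,v)}$ has the largest rank among all $Q_z$, and at which $d(a_i/a_j)$ is nonzero on $\ker d\mu$ whenever $i\not\sim j$. Each of these finitely many conditions fails only on a proper analytic subset of the connected set $\Omega$. Thus $\Omega_0$ is dense.

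Fix $(u,v)\in\Omega_0$ and put $z=\mu(u,v)$. Let $H$ be the Hessian of $g$ at $z$, regarded as a symmetric bilinear form on $\C^E$, and let $N$ be its kernel. Let $K$ and $K'$ be the left and right kernels of $Q_z$. Differentiating $p=g\circ\mu$ twice gives
\begin{gather*}
H(\mu(x,v),\mu(x',v))=0,\qquad H(\mu(u,y),\mu(u,y'))=0,\\
H(\mu(x,v),\mu(u,y))=Q_z(x,y).
\end{gather*}
The differential $d\mu(x,y)=\mu(x,v)+\mu(u,y)$ is onto $\C^E$. Therefore
\begin{equation}\label{kerH}
\mu(x,v)+\mu(u,y)\in N\quad\Longleftrightarrow\quad x\in K\text{ and }y\in K' .
\end{equation}

Let $x\in K$, $y\in K'$ and $\zeta\in\C^E$. The rank of $Q_{z+t\zeta}$ is constant for small $t$, so there is a holomorphic curve $x(t)$ in its left kernel with $x(0)=x$. Differentiate $Q_{z+t\zeta}(x(t),y)=0$ at $t=0$. Since $y\in K'$, the result is $H(\zeta,\mu(x,y))=0$. Hence
\begin{equation}\label{prod}
\mu(x,y)\in N\qquad(x\in K,\ y\in K').
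\end{equation}

Now let $(x_0,-y_0)\in\ker d\mu$. By \eqref{kerH} we have $x_0\in K$ and $y_0\in K'$. The choice $(x_0,y_0)=(u,v)$ and \eqref{prod} show that $z\in N$. In general, the equation $\mu(x_0,v)=\mu(u,y_0)$ allows us to define $\alpha\in\C^E$ by
\[
\alpha_i=\frac{a_i(x_0)}{a_i(u)}=\frac{b_i(y_0)}{b_i(v)} .
\]
If $\zeta=\mu(x,v)+\mu(u,y)\in N$, then by \eqref{kerH} and \eqref{prod} the coordinatewise product
\[
\alpha\zeta=\mu(x,y_0)+\mu(x_0,y)
\]
also lies in $N$. So $N$ is stable under multiplication by every polynomial in vectors $\alpha$ of this kind.

The logarithmic derivative of $a_i/a_j$ in the direction $(x_0,-y_0)$ is $\alpha_i-\alpha_j$. Thus each $\alpha$ is constant on equivalence classes, and by the choice of $\Omega_0$ any two classes are separated by some $\alpha$. By interpolation, the indicator vector $1_\sigma$ of a class $\sigma$ is a polynomial in such vectors. We conclude that $1_\sigma z\in N$, that is,
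\[
\sum_{i\in\sigma}z_i\,\partial_i\partial_jg(z)=0\qquad(j\in E).
\]
By continuity this holds on all of $\Delta$. It says that $\partial_jg_\sigma=0$ for $j\notin\sigma$ and $\partial_jg_\sigma=\partial_jg$ for $j\in\sigma$. So $g_\sigma$ depends only on the variables in $\sigma$. It also satisfies Euler's equation $\sum_jz_j\partial_jg_\sigma=g_\sigma$, which gives the homogeneity.
\end{proof}

\begin{thm}\label{structure}
Let $\Psi=\{\psi_i\}_{i\in I_m}$ do norm retrieval in $\F^n$. Then there are disjoint sets $\sigma_1,\dots,\sigma_t\subseteq I_m$ and self-adjoint matrices $G_1,\dots,G_t$ over $\F$ such that
\begin{equation}\label{blocks}
|\sigma_j|=2\rank\Psi_{\sigma_j}-1\quad(j\in I_t),\qquad
\Id=\sum_{j\in I_t}\Psi_{\sigma_j}G_j\Psi_{\sigma_j}^* .
\end{equation}
\end{thm}

\begin{proof}
For both fields we work with $u,v\in\C^n$ and put
\[
a_i(u)=\psi_i^*u,\qquad b_i(v)=\psi_i^Tv,\qquad w_i=a_ib_i,\qquad q(u,v)=v^Tu .
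\]
Suppose that $w_i(u,v)=0$ for all $i$. If $\F=\C$, apply Lemma \ref{disjoint} to $x=u$ and $y=\bar v$. If $\F=\R$, apply it to each $x\in\{\operatorname{Re}u,\operatorname{Im}u\}$ and $y\in\{\operatorname{Re}v,\operatorname{Im}v\}$. In both cases $q(u,v)=0$. By Lemma \ref{bound}, $q$ is bounded on every fibre of the polynomial map $w=\{w_i\}_{i\in I_m}$. By Chevalley's theorem, $q$ takes finitely many values on each fibre.

Choose a point where $dw$ has maximal rank and where $w_i\ne0$ for all $i$ with $\psi_i\neq0$. Choose $E\subseteq I_m$ so that $\{dw_i\}_{i\in E}$ is a basis of the span of all the $dw_i$ at this point, and let $\mu=\{w_i\}_{i\in E}$. By the inverse function theorem the point lies in a box $\Omega$. Since the rank is maximal, $\ker d\mu=\ker dw$ throughout $\Omega$. So $w$ is constant on each fibre of $\mu|_\Omega$. These fibres are connected, and hence $q$ is constant on them. Thus $q=g\circ\mu$ is determined.

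By Lemma \ref{split}, $q=\sum_\sigma g_\sigma\circ\mu$ on $\Omega$, and the term indexed by $\sigma$ is a function of $\{w_i\}_{i\in\sigma}$. Differentiate once in $u$ and once in $v$ at a point of $\Omega$. This gives constants $\gamma_{ij}$ with
\[
q(x,y)=\sum_\sigma\sum_{i,j\in\sigma}\gamma_{ij}\,a_i(x)b_j(y),
\quad\text{that is,}\quad
\Id=\sum_\sigma\sum_{i,j\in\sigma}\gamma_{ij}\,\psi_j\psi_i^* .
\]
Taking self-adjoint parts, and real parts if $\F=\R$, yields the second equation of \eqref{blocks}, with the equivalence classes as the sets $\sigma_j$.

It remains to find the size of a class $\sigma$. Let $i,j\in\sigma$. The bilinear forms $a_ib_j=(a_i/a_j)w_j$ and $a_jb_i=(a_j/a_i)w_i$ are determined, say equal to $f\circ\mu$ and $\tilde f\circ\mu$. Then $f(z)\tilde f(z)=z_iz_j\ne0$ on $\Delta$. Multiply the coordinates of $z$ outside $\sigma$ by $\lambda$. For $\lambda$ near $1$, Lemma \ref{split} gives
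\[
\bigl(f_\sigma+\lambda(f-f_\sigma)\bigr)\bigl(\tilde f_\sigma+\lambda(\tilde f-\tilde f_\sigma)\bigr)=z_iz_j ,
\]
where all functions are evaluated at $z$. Two polynomials in $\lambda$ whose product is a nonzero constant are constant. Hence $f=f_\sigma$.

It follows that on $\Omega$ each of the maps $\{a_ib_j\}_{i,j\in\sigma}$ and $\{w_i\}_{i\in\sigma}$ is a holomorphic function of the other, so their differentials have the same rank. For the second map this rank is $|\sigma|$. The first map is the outer product of the nonzero vectors $\Psi_\sigma^*u$ and $\Psi_\sigma^Tv$. These vary independently in spaces of dimension $r=\rank\Psi_\sigma$, so its differential has rank $2r-1$. Therefore $|\sigma|=2r-1$.
\end{proof}

\begin{cor}\label{span}
Suppose that $|\sigma|\le2\rank\Psi_\sigma-2$ for every $\sigma\subseteq I_m$ with $|\sigma|\ge2$. Then $\Psi$ does norm retrieval if and only if $\Id$ is in the real span of $\{\psi_i\psi_i^*\}_{i\in I_m}$. In particular, this holds for full spark frames with $m\le 2n-2$.
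\end{cor}

\begin{proof}
The hypothesis forces every set $\sigma_j$ in Theorem \ref{structure} to be a singleton. The converse was noted in Section 1.
\end{proof}

\begin{rem}
For real full spark frames, Corollary \ref{span} amounts to the classical fact that the quadrics through at most $2n-2$ points in linearly general position in $\mathbb P^{n-1}$ are spanned by pairs of hyperplanes; see \cite{SD}. Without a hypothesis on the ranks, larger blocks do occur even for $m\le2n-2$. Take five full spark vectors in $\R^3$ whose outer products do not have the identity in their span \cite{CGJT}, and adjoin $\delta_4\in\R^4$. The resulting frame does norm retrieval, but $\Id$ is not in the span of its outer products.
\end{rem}

\section{Norm Retrieval Dual Frames}

In this section $k=2n-m$. Let $\mathcal N_{n,m}\subseteq\F^{n\times m}$ be the set of frames with a norm retrieval dual, and let $\mathcal S_{n,m}\subseteq\mathcal N_{n,m}$ be the set of frames with a scalable dual. Both sets are semialgebraic by the Tarski--Seidenberg theorem. We prove one lemma for each direction of the codimension formula.

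\begin{lem}\label{count}
Let $C$ be a self-adjoint $R\times R$ matrix and let $\kappa\ge1$. Consider the matrices $\Theta\in\F^{n\times R}$ for which $\ker(\Theta^*\Theta-C)$ contains a $\kappa$-dimensional subspace on which $\Theta$ is injective. They form a set which is empty or has real codimension at least $h(\kappa)$.
\end{lem}

\begin{proof}
We may assume $\kappa\le\min\{n,R\}$. Fix the subspace, and choose a unitary matrix $[Y\,|\,Y']$ such that the columns of $Y$ span it. The matrices $X=\Theta Y$ and $X'=\Theta Y'$ determine $\Theta$, and they satisfy
\[
X^*X=Y^*CY,\qquad X^*X'=Y^*CY' .
\]
On injective matrices, $X\mapsto X^*X$ is a submersion to the self-adjoint matrices. So $X$ lies in a set of dimension at most $\beta n\kappa-h(\kappa)$. Given $X$, the second equation confines $X'$ to an affine space of dimension $\beta(n-\kappa)(R-\kappa)$. Finally, the subspace varies in a Grassmannian of dimension $\beta\kappa(R-\kappa)$. These three numbers add up to $\beta nR-h(\kappa)$.
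\end{proof}

\begin{lem}\label{construct}
Let $n\le m\le2n-1$. Let $\Phi_0=\{\phi_i\}_{i\in I_m}$ be a frame such that the smallest eigenvalue of $S_{\Phi_0}$ has multiplicity exactly $k$, and let $P$ be the orthogonal projection onto its eigenspace $K$. If the real span of $\{P\phi_i\phi_i^*P\}_{i\in I_m}$ has dimension $\rho$, then $\mathcal S_{n,m}$ contains a submanifold of real codimension $h(k)-\rho$ through $\Phi_0$.
\end{lem}

\begin{proof}
We may assume that the smallest eigenvalue is $1$. For $\Phi$ near $\Phi_0$ and real diagonal $D$ near the identity, write $T=\Phi D\Phi^*-\Id$ in block form with respect to $K\oplus K^\perp$. The block $T_{22}$ is positive definite. Define the self-adjoint operator
\[
F(\Phi,D)=T_{11}-T_{12}T_{22}^{-1}T_{21}
\]
on $K$, with $F=T$ if $k=n$. If $F(\Phi,D)=0$, then $T$ is positive semidefinite with a $k$-dimensional kernel. By Theorem \ref{thmKKL}, $\Phi D^{1/2}$ then has a tight dual $\Gamma$, and $\Gamma D^{1/2}$ is a scalable dual of $\Phi$.

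At $(\Phi_0,\Id)$ we have $T_{11}=0$ and $T_{12}=0$, so $F=0$ and $dF=dT_{11}$. For self-adjoint $A=PAP$, the derivative of $F$ in the direction $(A\Phi_0,0)$ is $2A$. Thus near this point $F^{-1}(0)$ is a manifold of dimension $\beta nm+m-h(k)$. Project it to the variable $\Phi$. The kernel of the differential of this projection at $(\Phi_0,\Id)$ consists of the $d\in\R^m$ with $\sum_id_iP\phi_i\phi_i^*P=0$, and has dimension $m-\rho$. So the differential has rank $\beta nm-h(k)+\rho$, and the image contains a submanifold of this dimension through $\Phi_0$.
\end{proof}

We can now prove the main result. When all blocks in Theorem \ref{structure} are singletons, the count below is an analogue of the Ledermann bound of factor analysis, whose generic validity was proved by Shapiro \cite{Sh}. Large blocks carry too many parameters for a direct count, so we delete them first.

\begin{thm}\label{main}
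Let $\F=\R$ or $\C$, let $n\le m\le2n-1$ and put $k=2n-m$. Then the real codimensions in $\F^{n\times m}$ satisfy
\[
\codim\mathcal N_{n,m}=\codim\mathcal S_{n,m}=\max\{0,\;h(k)-m\}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: scalable duals.} Outer products span the self-adjoint $k\times k$ matrices, and $m\ge k$. So the standard basis of $\F^k$ extends to a frame of $m$ vectors whose outer products span a space of dimension $\rho=\min\{m,h(k)\}$. Multiplying by the inverse square root of its frame operator preserves $\rho$ and gives a $k\times m$ matrix with orthonormal rows. Append $n-k$ rows of norm $2$, orthogonal to these and to each other. Lemma \ref{construct} applies to the resulting frame, and hence
\[
\codim\mathcal N_{n,m}\le\codim\mathcal S_{n,m}\le\max\{0,h(k)-m\}.
\]
From now on we assume $h(k)>m$ and prove that $\codim\mathcal N_{n,m}\ge h(k)-m$.

\emph{Step 2: a norm retrieval dual produces a large kernel.} Let $\Psi$ be a norm retrieval dual of $\Phi$. Apply Theorem \ref{structure}, and add each unused index as a singleton block with $G_j=0$. We obtain a partition $\sigma_1,\dots,\sigma_t$ of $I_m$ and integers $r_j\ge1$ with
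\[
|\sigma_j|=2r_j-1,\qquad\rank\Psi_{\sigma_j}\le r_j,\qquad
\Id=\sum_j\Psi_{\sigma_j}G_j\Psi_{\sigma_j}^* .
\]
Choose a $(2r_j-1)\times r_j$ matrix $B_j$ of rank $r_j$ whose range contains $\ran\Psi_{\sigma_j}^*$. After column operations we may assume that $r_j$ of its rows form an identity matrix. Write $\Psi_{\sigma_j}^*=B_j\Xi_j^*$, and put
\[
\Theta_j=\Phi_{\sigma_j}B_j,\qquad C_j=B_j^*G_jB_j .
\]
For $J\subseteq I_t$, let $\Theta_J$ be the matrix with column blocks $\Theta_j$, and let $C_J$ be the block diagonal matrix with blocks $C_j$, where $j\in J$. Also put
\[
m_J=\sum_{j\in J}(2r_j-1),\qquad s_J=\sum_{j\in J}(r_j-1).
\]

Write $\Theta=\Theta_{I_t}$, $C=C_{I_t}$, $\Xi=[\Xi_1|\cdots|\Xi_t]$ and $R=\sum_jr_j=m-s_{I_t}$. Then $\Theta\Xi^*=\Phi\Psi^*=\Id$ and $\Xi C\Xi^*=\Id$, so
\[
\Xi(\Theta^*\Theta-C)\Xi^*=0 .
\]
The space $V=\ran\Xi^*$ has dimension $n$, and $\Theta$ is injective on it. The matrix $\Theta^*\Theta-C$ maps $V$ into $\ker\Xi$, which has dimension $R-n$. So it vanishes on a subspace of $V$ of dimension $2n-R=k+s_{I_t}$.

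\emph{Step 3: deleting the large blocks.} Call a pair $(J,\ell)$, with $J\subseteq I_t$ and $1\le\ell\le k$, \emph{admissible} if
\begin{itemize}
\item[(a)] $\ker(\Theta_J^*\Theta_J-C_J)$ contains a subspace of dimension $\ell+s_J$ on which $\Theta_J$ is injective;
\item[(b)] $h(\ell)-m_J\ge h(k)-m$.
\end{itemize}
By Step 2, $(I_t,k)$ is admissible. Suppose that $(J,\ell)$ is admissible and $r_j>\ell$ for some $j\in J$. We claim that $(J',\ell-1)$ is admissible, where $J'=J\setminus\{j\}$. First,
\[
h(\ell)-h(\ell-1)=1+\beta(\ell-1)\le2\ell-1<2r_j-1 ,
\]
which gives (b). In particular $h(\ell-1)>0$, so $\ell-1\ge1$. Next, in the subspace given by (a), the vectors whose $j$th block vanishes form a space of dimension at least
\[
\ell+s_J-r_j=(\ell-1)+s_{J'} .
\]
After omitting the zero block, these vectors lie in the kernel of the principal submatrix $\Theta_{J'}^*\Theta_{J'}-C_{J'}$, and $\Theta_{J'}$ is injective on this space. This gives (a), and also shows that $J'$ is not empty. Repeating the deletion, we reach an admissible pair with
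\begin{equation}\label{small}
r_j\le\ell\qquad(j\in J).
\end{equation}

\emph{Step 4: counting parameters.} There are finitely many choices for the partition, the positions of the identity rows in the $B_j$, and a pair $(J,\ell)$ satisfying (b) and \eqref{small}. Fix one choice and write $s=s_J$. The matrices $B_j,C_j$ with $j\in J$ depend on
\[
p=\sum_{j\in J}\bigl(\beta r_j(r_j-1)+h(r_j)\bigr)
\]
real parameters. By \eqref{hadd}, we have $h(r_j)\le h(r_j-1)+2r_j-1$ and $\sum_{j\in J}h(r_j-1)\le h(s)$. Together with \eqref{small}, this gives
\[
p\le\beta\ell s+h(s)+m_J=h(\ell+s)-\bigl(h(\ell)-m_J\bigr).
\]
For fixed parameters the linear map $\Phi\mapsto\Theta_J$ is surjective, because the $B_j$ are injective and the $\sigma_j$ are disjoint. By Lemma \ref{count}, the matrices $\Phi$ satisfying (a) have codimension at least $h(\ell+s)$. Their union over all parameters therefore has codimension at least
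\[
h(\ell+s)-p\ge h(\ell)-m_J\ge h(k)-m .
\]
By Steps 2 and 3, finitely many such unions cover $\mathcal N_{n,m}$, and the theorem follows.
\end{proof}

\begin{cor}\label{threshold}
Put
\[
m_\R(n)=2n-\Bigl\lfloor\frac{\sqrt{16n+9}-3}{2}\Bigr\rfloor,\qquad
m_\C(n)=2n-\Bigl\lfloor\frac{\sqrt{8n+1}-1}{2}\Bigr\rfloor .
\]
\begin{itemize}
\item[(i)] If $n\le m<m_\F(n)$, then a generic frame of $m$ vectors in $\F^n$ has no norm retrieval dual.
\item[(ii)] If $m\ge m_\F(n)$, then there is a nonempty open set of frames of $m$ vectors in $\F^n$, each of which has a scalable dual and hence a norm retrieval dual.
\end{itemize}
\end{cor}

\begin{proof}
For $m\ge2n$ use Theorem \ref{thmKKL}. Otherwise apply Theorem \ref{main}, noting that $h(k)\le2n-k$ reads $k^2+3k\le4n$ over $\R$ and $k^2+k\le2n$ over $\C$.
\end{proof}

Part (ii) does not say how large the open set is. The next result shows that a saving of order $\sqrt n$ is typical.

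\begin{prop}\label{gauss}
There is an absolute constant $c\in(0,1)$ with the following property. Let $2\le k\le c\sqrt n$, and let $\Phi\in\F^{n\times(2n-k)}$ have independent standard Gaussian entries. Then with probability at least $1-2e^{-cn}$, $\Phi$ has a dual which contains an orthogonal basis, and which therefore does norm retrieval.
\end{prop}

\begin{proof}
Condition on the last $n-k$ vectors of $\Phi$, which are almost surely independent. Let $P$ be the projection onto their $k$-dimensional orthogonal complement $K$. Then $f_i=P\phi_i$, $i\in I_n$, are independent standard Gaussian vectors in $K$. The operators
\[
\xi_i=f_if_i^*-k^{-1}\|f_i\|^2P
\]
lie in the space $W$ of traceless self-adjoint operators on $K$. Its dimension is $d=h(k)-1<c^2n$.

Fix $0\ne A\in W$. The variable $Z=\tr(A\xi_i)=\langle Af_i,f_i\rangle$ has the form $\sum_j\lambda_j(\gamma_j^2-1)$, where the $\gamma_j$ are independent real standard Gaussians and the $\lambda_j$ are not all zero. In particular $Z\neq0$ almost surely, so the $\xi_i$ almost surely span $W$. The second and fourth moments of $\gamma_j^2-1$ are $2$ and $60$, whence $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. By H\"older's inequality and $\mathbb EZ=0$,
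\[
\frac{\mathbb EZ^2}{15}\le\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\;\mathbb P(Z>0).
\]
Thus $\mathbb P(Z>0)\ge1/60$.

Suppose that the $\xi_i$ span $W$ but do not generate it as a convex cone. Then the cone $\{A\in W:\tr(A\xi_i)\le0\text{ for all }i\}$ is nonzero and contains no line. So it has an extreme ray, which is orthogonal to $d-1$ linearly independent $\xi_i$. These determine the ray up to sign. Conditioning on them and taking a union bound, we see that this event has probability at most
\[
2\binom n{d-1}\Bigl(\frac{59}{60}\Bigr)^{n-d+1}\le2\Bigl(\frac e{c^2}\Bigr)^{c^2n}\Bigl(\frac{59}{60}\Bigr)^{(1-c^2)n}\le2e^{-cn},
\]
provided that $c$ is small enough.

Outside this event, $-\sum_i\xi_i$ is a nonnegative combination of the $\xi_i$, so some strictly positive combination of them vanishes. After normalizing, we get $t_i>0$ with $\sum_it_i^2f_if_i^*=P$. Completing a $k\times n$ matrix with orthonormal rows to a unitary matrix, we find an orthonormal basis $\{e_i\}_{i\in I_n}$ of $\F^n$ with $Pe_i=t_if_i$. Put $\psi_i=t_ie_i$ for $i\in I_n$. Then
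\[
P\sum_{i\in I_n}\phi_i\psi_i^*=\sum_{i\in I_n}Pe_ie_i^*=P .
\]
So the range of $\Id-\sum_{i\in I_n}\phi_i\psi_i^*$ lies in $K^\perp=\operatorname{span}\{\phi_i\}_{i>n}$. This operator can therefore be written as $\sum_{i>n}\phi_i\psi_i^*$, which completes $\{\psi_i\}_{i\in I_n}$ to a dual of $\Phi$.
\end{proof}

In the real case a logarithmic saving is available for generic frames, although by Theorem \ref{thmKKL} a generic frame with $k\ge2$ has no tight dual. The construction uses large blocks.

\begin{prop}\label{log}
If $1\le k\le\log_2(n+1)$, then a generic frame of $2n-k$ vectors in $\R^n$ has a norm retrieval dual.
\end{prop}

\begin{proof}
Put $r_j=2^{j-1}$ for $j<k$ and $r_k=n-2^{k-1}+1$. Then $\sum_jr_j=n$ and $\sum_{i<j}r_i\le r_j-1$ for all $j\in I_k$. Split $\Phi=[\Phi_1|\cdots|\Phi_k]$, where $\Phi_j$ has $2r_j-1$ columns. Fix $(2r_j-1)\times r_j$ matrices $B_j^0$ whose maximal minors are all nonzero. Put $B_1=B_1^0$ and $\Theta_1=\Phi_1B_1$, and for $j\ge2$ define recursively
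\begin{gather*}
L_j=\Phi_j^T[\Theta_1|\cdots|\Theta_{j-1}],\\
B_j=B_j^0-L_j(L_j^TL_j)^{-1}L_j^TB_j^0,\qquad\Theta_j=\Phi_jB_j .
\end{gather*}
We claim that for generic $\Phi$ every $L_j$ is injective, the maximal minors of every $B_j$ are nonzero, and $[\Theta_1|\cdots|\Theta_k]$ is invertible. These conditions ask for the nonvanishing of finitely many successively defined rational functions of $\Phi$. So it suffices to check them for one $\Phi$.

Take an orthogonal decomposition $\R^n=U_1\oplus\dots\oplus U_k$ with $\dim U_j=r_j$. Let $\Phi_j$ map $\ran B_j^0$ onto $U_j$, and map its $(r_j-1)$-dimensional orthogonal complement onto $U_1\oplus\dots\oplus U_{j-1}$. Assume inductively that $\ran\Theta_i=U_i$ for $i<j$. These spaces lie in $\ran\Phi_j$, so $L_j$ is injective. They are orthogonal to $U_j$, so $L_j^TB_j^0=0$. Hence $B_j=B_j^0$ and $\ran\Theta_j=U_j$. This proves the claim.

Now let $\Phi$ be generic. Since $L_j^TB_j=0$, the spaces $\ran\Theta_j$ form an orthogonal decomposition of $\R^n$. Put $\Psi_j=\Theta_j(\Theta_j^T\Theta_j)^{-1}B_j^T$. Then $\Phi_j\Psi_j^T$ is the orthogonal projection onto $\ran\Theta_j$, so $[\Psi_1|\cdots|\Psi_k]$ is a dual of $\Phi$. Each $\Psi_j$ is a full spark frame of $2r_j-1$ vectors in $\ran\Theta_j$, and does phase retrieval there by Theorem \ref{thmBCE}. Thus the magnitudes of the coefficients of a vector determine the norm of each of its orthogonal components, and hence its norm.
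\end{proof}

\begin{rem}
The threshold in Corollary \ref{threshold} is exact for existence on a set of positive measure. We have not determined the least $m$ for which a generic frame has a norm retrieval dual. Over $\R$ it lies between $m_\R(n)$ and $2n-\lfloor\log_2(n+1)\rfloor$. For Gaussian frames, Proposition \ref{gauss} matches the order $\sqrt n$ of the possible saving, but we do not claim that it matches the constant.
\end{rem}

\subsection{Examples}

\begin{ex}
Phase retrieval in $\R^5$ requires nine vectors, while $m_\R(5)=7$. Consider
\[
\Phi_0=\left[\begin{array}{rrrrrrr}
1&0&0&1&1&-1&-1\\
0&1&0&1&-1&1&-1\\
0&0&1&1&-1&-1&1\\
0&0&0&2&2&2&2\\
-4&0&0&1&1&-1&-1
\end{array}\right].
\]
Here $k=3$ and $S_{\Phi_0}=\operatorname{diag}(5,5,5,16,20)$. The columns of the first three rows have outer products which span all symmetric $3\times3$ matrices. By Lemma \ref{construct}, every frame close enough to $\Phi_0$ has a scalable dual. With six vectors in $\R^5$, the frames having a norm retrieval dual form a set of codimension $h(4)-6=4$.
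\end{ex}

\begin{ex}
Let $n\le m\le2n-2$, and consider the frame in $\F^n$ given by
\[
\phi_1=\delta_1,\qquad\phi_i=\delta_{i-1}+\delta_i\quad(2\le i\le n),\qquad\phi_i=\delta_1\quad(n<i\le m).
\]
Let $\Psi$ be any dual. The list $\psi_1,\psi_{n+1},\dots,\psi_m$ has at most $n-1$ members, so some $x\ne0$ is orthogonal to all of them. Then $x=\sum_{i=2}^n\langle x,\psi_i\rangle\phi_i$. Let $j\ge2$ be the first index with $\langle x,\psi_j\rangle\neq0$, and put $y=\phi_{j-1}$. Expanding $y=\sum_i\langle y,\psi_i\rangle\phi_i$ in the basis $\{\phi_i\}_{i\in I_n}$ shows that $\langle y,\psi_i\rangle=0$ for $j\le i\le n$. Thus $\langle x,\psi_i\rangle\langle y,\psi_i\rangle=0$ for all $i$, whereas
\[
\langle x,y\rangle=\langle x,\psi_j\rangle\langle\phi_j,\phi_{j-1}\rangle=\langle x,\psi_j\rangle\ne0 .
\]
By Lemma \ref{disjoint}, $\Psi$ fails norm retrieval. Together with Theorem \ref{thmKKL}, this shows that for $m\ge n$, all frames of $m$ vectors in $\F^n$ have a norm retrieval dual if and only if $m\ge2n-1$. So for a statement about all frames, the number $2n-1$ in Theorem \ref{thmAAK} cannot be lowered even for norm retrieval.
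\end{ex}

\end{document}
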